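# Blackwell Approachability and Blind Opponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Blackwell's game with bounded payoffs in $\mathbb R^d$, the standard strategies for avoiding a nonconvex target are built from the target and react to the play. This manuscript determines when a blind rule can replace them. In round $t$, with probability $p_t$, the rule redraws its action from a fixed law charging a neighborhood of every action; otherwise it repeats the previous action. First, a nonincreasing sequence $(p_t)$ almost surely avoids every avoidable set in every such game if and only if $\sum_t t^{-1}(tp_te^{-tp_t})^k=\infty$ for every $k\ge1$. The counterexamples are planar, and all lie in one $2\times2$ game. Second, when $tp_t$ decreases to zero, a given avoidable set is avoided if and only if $\sum_t t^{-1}(tp_t)^\kappa=\infty$, for an integer $\kappa$ that does not depend on $(p_t)$. Every positive integer occurs in the same $2\times2$ game.

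## 1. Introduction.

Two players repeatedly choose $x_t\in\mathcal X$ and $y_t\in\mathcal Y$, producing a bounded payoff $f(x_t,y_t)\in\mathbb R^d$. In the approachability game (Blackwell [1]), the $\mathcal X$-player wants the average payoff $\phi_t$ to converge to a target $S$. The opponent *avoids* $S$ by taking $\phi_t$ a fixed distance from $S$ infinitely often. Telgarsky [9] proved that one of the two players can always succeed, provided every scalarization of $f$ has a saddle point.

The two winning strategies look very different. Once a suitable subset of $S$ is fixed, the approach strategy is greedy. The opponent's strategy, which descends from arguments of Hou [7] and Spinat [8], peels the target into layers, watches which layer contains $\phi_t$, and pushes the average outward one layer at a time. Telgarsky [9, Section 4.2] draws attention to this contrast. For convex targets no such machinery is needed, since a single action repeated forever suffices. How far can the opponent be simplified in general?

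The candidate studied here looks at neither the target nor the other player. In round $t$ it redraws its action from a law $\nu$ with probability $p_t$, and otherwise keeps it. The sequence $(p_t)$ is nonincreasing, and $\nu$ charges a neighborhood of every action. With $q_t:=tp_t$, the results are as follows.

- The rule almost surely avoids every avoidable set, in every game, exactly when
$$\sum_t \frac{(q_te^{-q_t})^k}{t}=\infty\qquad\text{for every integer }k\ge1. \tag{$\star$}$$
Thus $p_t=1/t$ works, as does any schedule with $(\ln t)^{-o(1)}\le q_t\le o(\ln\ln t)$. Both $q_t=(\ln t)^{-\alpha}$ and $q_t=\alpha\ln\ln t$ fail, however small $\alpha>0$ is. (Cf. Theorem 4.8.)

- Among schedules with $q_t$ decreasing to zero, each avoidable set has its own threshold: it is avoided exactly when $\sum_tq_t^\kappa/t=\infty$, for an integer *depth* $\kappa$ determined by the game, the set and $\nu$. Convex sets have depth at most one. In a fixed $2\times2$ game, a union of three rectangles and $k+1$ segments has depth exactly $k$. (Cf. Theorems 5.3 and 5.4.)

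The blind rule itself is a familiar process. Dietz and Sethuraman [4], Engländer and Volkov [5], and Bouguet and Cloez [3] study its empirical measure on finite state spaces, where $1/t$ is the critical scale for the law of large numbers. Series tests governed by a depth go back to simulated annealing (Hajek [6], Tsitsiklis [10]). Those chains are uncontrolled, whereas here a second player watches the chain and steers the average. The principle that random play eventually hits upon any winning line of bounded length is folklore, and it is the reason $p_t=1/t$ works. Most of the effort below goes into the lower bounds and the exact thresholds.

After background in Section 2, Section 3 proves that $(\star)$ is sufficient. Section 4 constructs the examples showing that it is necessary, and Section 5 treats individual targets. Two calculations with schedules are deferred to the appendix.

## 2. Background.

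Write $\rho$ for Euclidean distance, $S_\epsilon$ for the closed $\epsilon$-neighborhood of $S$, and $\Delta$ for the Hausdorff metric. A *game* is a map $f:\mathcal X\times\mathcal Y\to\mathbb B$, where $\mathbb B\subseteq\mathbb R^d$ is the closed ball of some radius $\gamma$ about the origin. A *target* is a nonempty compact subset of $\mathbb R^d$. Set
$$\phi_t:=\frac1t\sum_{s\le t}f(x_s,y_s),\qquad F_y:=\overline{\operatorname{conv}}\,f(\mathcal X,y).$$

**Definition 2.1** (Telgarsky [9]). Let both players use deterministic functions of the past actions. A target $S$ is *approachable* if some strategy for $\mathcal X$ gives $\rho(\phi_t,S)\to0$ uniformly over opponents. It is *avoidable* if there are a strategy for $\mathcal Y$ and $\epsilon>0$ such that, against every strategy, $\phi_t\notin S_\epsilon$ for infinitely many $t$.

A game has the *minimax property* if $\langle f,\lambda\rangle$ has a saddle point for every $\lambda\in\mathbb R^d$. In such a game every target is either approachable or avoidable [9, Section 4.3]. This fact is used only in the last assertion of Theorem 3.4.

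**Definition 2.2.** A probability law $\nu$ on $\mathcal Y$ is *spanning* if $\nu\{y':\Delta(F_{y'},F_y)<\delta\}>0$ for every $y\in\mathcal Y$ and $\delta>0$. A *schedule* is a nonincreasing sequence $p_t\in(0,1]$. The *blind strategy* $\mathfrak h(p,\nu)$ draws $y_1$ from $\nu$. In each round $t\ge2$ it redraws from $\nu$ with probability $p_t$, and otherwise sets $y_t=y_{t-1}$. All coins and draws are independent.

For measurability, assume either that $\nu$ has countable support, or that $\mathcal X,\mathcal Y$ are compact metric spaces, $f$ is continuous and $\nu$ is Borel. Every game has a spanning law of the first kind, because the Hausdorff metric on compact subsets of $\mathbb B$ is separable. In the second case every law of full support is spanning, so the opponent need not know $f$ either.

Against a blind strategy, $\mathcal X$ knows $p$ and $\nu$, sees all past actions, and may use any measurable strategy with independent private randomness. Let $\mathcal F_t$ be generated by all of this private randomness together with the opponent's coins and draws through round $t$.

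**Definition 2.3.** Say $\mathfrak h(p,\nu)$ *avoids* $S$ if there is $\epsilon>0$ such that, against every strategy, almost surely $\phi_t\notin S_\epsilon$ for infinitely many $t$. A schedule is *universal* if this holds for every game, every spanning law and every avoidable target.

Lévy's form of the Borel–Cantelli lemma will be used repeatedly: if $(\mathcal G_n)$ is a filtration and $E_n\in\mathcal G_{n+1}$, then almost surely infinitely many $E_n$ occur on the event $\sum_n\mathsf P(E_n\mid\mathcal G_n)=\infty$ (Williams [11, Section 12.15]).

Since schedules are nonincreasing, $q_t=tp_t$ cannot rise quickly:
$$q_s\le (s/t)\,q_t\qquad(s\ge t). \tag{1}$$
For integers $K\ge2$, set
$$r_t:=q_te^{-q_t},\qquad w_K(t):=\min_{t\le s\le Kt}r_s^K .$$
Note that $r_t\le\min\{q_t,e^{-q_t},1/e\}$ when $q_t\le 1$, and that in general $r_t\le\min\{q_t,e^{-q_t/2},1/e\}$. In particular, $w_K(t)$ decreases with $K$. The following consequences of (1) are proved in Appendix A.1.

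**Lemma 2.4.** *Let a schedule be given.*

1. *If $(\star)$ holds, then $p_t\to0$ and $\sum_nw_K(K^n)=\infty$ for every $K\ge2$. When $(q_t)$ is bounded, the conclusion for a given $K$ needs only $\sum_tq_t^K/t=\infty$.*
2. *If $(\star)$ fails, there is $k\ge1$ such that either $\sum_tq_t^k/t<\infty$, or $q_t\to\infty$ and $\sum_te^{-kq_t}/t<\infty$.*

## 3. Sufficient Conditions for Blind Avoidance.

Let $A\subseteq\mathbb B$ be nonempty and compact. An *exit* for $A$ is a triple $(\phi,\psi,y)$, where $\phi\notin A$, the point $\psi\in A$ is nearest to $\phi$, and
$$\min_{z\in F_y}\langle\phi-\psi,z-\psi\rangle>0 .$$
This is a form of Telgarsky's halfspace-forcing counterexample in which a single action does the forcing. The first two lemmas restate standard steps (cf. [1, 7, 8, 9]) in the form needed here.

**Lemma 3.1.** *If $S$ is avoidable, every nonempty compact $A\subseteq S\cap\mathbb B$ has an exit.*

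*Proof.* Suppose $A$ has none, and fix a deterministic opponent strategy. Let $\psi_t\in A$ be nearest to $\phi_t$. The $\mathcal X$-player can compute $y_{t+1}$, and can therefore choose $x_{t+1}$ with $\langle\phi_t-\psi_t,f(x_{t+1},y_{t+1})-\psi_t\rangle\le1/t$. Then
$$(t+1)^2\rho(\phi_{t+1},A)^2\le\|t(\phi_t-\psi_t)+f(x_{t+1},y_{t+1})-\psi_t\|^2\le t^2\rho(\phi_t,A)^2+2+4\gamma^2 .$$
Hence $\rho(\phi_t,S)\to0$. The opponent was arbitrary, so $S$ is not avoidable. ∎

**Lemma 3.2.** *Let $(\phi,\psi,y)$ be an exit for $A$. There are $0<\delta<h<1$ and a compact $C\subseteq\mathbb B\setminus A$ such that the following holds for all large $t$, with $t':=t+\lceil ht\rceil$. If $\rho(\phi_t,\psi)<\delta$, and $\Delta(F_{y_s},F_y)<\delta$ whenever $(1+\delta)t<s\le t'$, then $\phi_{t'}\in C$.*

*Proof.* Let $c>0$ be the minimum in the definition of an exit. For $z\in F_y$ and $\theta>0$,
$$\|\psi+\theta(z-\psi)-\phi\|^2\le\|\psi-\phi\|^2-2\theta c+4\gamma^2\theta^2 .$$
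So for small $h$ and $\theta:=h/(1+h)$, the compact set $C_0:=(1-\theta)\psi+\theta F_y$ lies in the open ball of radius $\rho(\phi,A)$ about $\phi$. Let $C$ be a closed neighborhood of $C_0$ in $\mathbb B$ that misses $A$.

Among the payoffs in rounds $(t,t']$, all but at most $\delta t$ lie within $\delta$ of the convex set $F_y$, and the rest lie within $2\gamma$ of it. Also $(t'-t)/t'\to\theta$. Thus $\rho(\phi_{t'},C_0)\le(2+2\gamma)\delta+o(1)$, and any small enough $\delta$ will do. ∎

The next step replaces the peeling of $S$. The layers now appear only in the analysis.

**Proposition 3.3.** *Let $S$ be avoidable and $\nu$ spanning. There is an integer $K\ge2$ with the following property. For every schedule tending to zero there is $t_0$ such that, for all strategies and all $t\ge t_0$,*
$$\mathsf P\big(\phi_s\notin S_{1/K}\text{ for some }s\in[t,Kt]\ \big|\ \mathcal F_t\big)\ge w_K(t). \tag{2}$$

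*Proof.* Call a Borel set $U\subseteq\mathbb B$ *exposed* if, for some $K$, the assertion holds with (2) required only on the event $\{\phi_t\in U\}$. If one value of $K$ works, so does every larger value. Hence finite unions of exposed sets are exposed.

Let $A$ be the set of points having no exposed neighborhood in $\mathbb B$. It is compact, and every compact subset of $\mathbb B\setminus A$ is exposed. Taking $s=t$ in (2) shows $A\subseteq S$. It suffices to prove $A=\emptyset$.

Otherwise, Lemma 3.1 provides an exit $(\phi,\psi,y)$. Take $\delta,h,C,t'$ from Lemma 3.2, and let $C$ be exposed with constant $K$. Set $V:=\{y':\Delta(F_{y'},F_y)<\delta\}$ and $m:=\min_{t\le s\le2t}r_s$.

Consider the event that exactly one redraw occurs in $(t,t']$, that it occurs by round $(1+\delta)t$, and that it lands in $V$. For large $t$, its probability given $\mathcal F_t$ is at least
$$\nu(V)\lfloor\delta t\rfloor p_{2t}(1-p_t)^t\ \ge\ \frac{\delta\nu(V)}4\,q_{2t}e^{-2q_t}\ \ge\ \frac{\delta\nu(V)}4\,m^5\ \ge\ m^J .$$
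Since $m\le1/e$, the integer $J$ can be chosen to depend only on $\delta\nu(V)$.

On this event, $\rho(\phi_t,\psi)<\delta$ implies $\phi_{t'}\in C$. Conditioning again at $t'\le2t$, the average leaves $S_{1/K}$ during $[t,2Kt]$ with probability at least $m^Jw_K(t')\ge w_{2K+J}(t)$. So $\psi$ has an exposed neighborhood, contradicting $\psi\in A$. ∎

**Theorem 3.4.** *A schedule satisfying $(\star)$ is universal. Moreover, for such a schedule, any spanning law and any strategy for $\mathcal X$, the set $\Omega$ of limit points of $(\phi_t)$ is almost surely not avoidable. If the game has the minimax property, then almost surely $\Omega$ is approachable and, for all targets $S$ simultaneously,*
$$\limsup_t\rho(\phi_t,S)\ \ge\ \inf\{\epsilon>0:S_\epsilon\text{ is approachable}\}. \tag{3}$$

*Proof.* For universality, apply (2) at the times $t=K^n$, and use Lemma 2.4 and Lévy's lemma.

There are countably many finite unions of closed rational balls. So, almost surely, $\limsup_t\rho(\phi_t,U)>0$ for every such union $U$ that is avoidable. If $\Omega$ were avoidable with constant $\epsilon$, it could be covered by such a union $U\subseteq\Omega_{\epsilon/2}$, which would also be avoidable. This contradicts $\rho(\phi_t,\Omega)\to0$.

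Under the minimax property, $\Omega$ is therefore approachable. So is every $S_\epsilon$ containing it, which gives (3). ∎

No opponent can guarantee more than (3), since $\mathcal X$ can approach $S_\epsilon$ for every $\epsilon$ above the infimum. Under the minimax property, blindness thus costs nothing in the distance achieved.

## 4. Necessary Conditions for Blind Avoidance.

All examples lie in the *square game*
$$\mathcal X=\mathcal Y=[0,1],\qquad f(x,y)=(x,y).$$
This is the mixed extension of the $2\times2$ game whose payoffs are the corners of the unit square. It has the minimax property, and its spanning laws are those of full support. Write $\phi_t=(u_t,v_t)$, so that each player controls one coordinate. Note that $|v_t-v_s|\le(t-s)/t$ for $s\le t$.

### 4.1. Fast Schedules.

An opponent who redraws too often never holds an extreme action for long enough.

**Proposition 4.1.** *Let $\nu$ be spanning in the square game. Suppose $q_t\to\infty$ and $\sum_te^{-kq_t}/t<\infty$. There is $\epsilon\in(0,1)$ such that, almost surely, $\phi_t$ lies in the avoidable set $[0,1]\times[0,1-\epsilon]$ for all large $t$.*

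*Proof.* The constant action $1$ avoids every such rectangle. Set $c:=\frac16\int(1-y)\,d\nu>0$, fix an integer $L\ge32k/c$, and let $\ell_n$ be the minimum of $q$ on $[2^n,2^{n+L}]$. For large $n$, $2\le\ell_n\le2^n$. Let $N$ be the power of two in $(\ell_n/4,\ell_n/2]$.

Cut each interval $(2^j,2^{j+1}]$, $n\le j<n+L$, into $N$ blocks of equal, even length. Over the first half of any block the $p_s$ sum to at least $\ell_n/(4N)\ge1/2$, so a redraw occurs there with probability at least $1/3$. Given this event and the history before the block, each action in the second half has law $\nu$.

Let $\xi_i\in[0,1]$ be the average of $1-y_s$ over block $i$. Its conditional mean given the earlier blocks is therefore at least $c$. As $e^{-\xi}\le1-\xi/2$ on $[0,1]$, the conditional mean of $e^{-\xi_i}$ is at most $e^{-c/2}$. By Markov's inequality,
$$\mathsf P\Big(\sum_{i=1}^{LN}\xi_i\le cLN/4\Big)\le e^{-cLN/4}\le e^{-2k\ell_n}.$$

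These bounds are summable. Indeed, if $\ell_n$ is attained at $t$, then (1) gives $e^{-2k\ell_n}\le2\sum_{t<s\le2t}e^{-kq_s}/s$, and each $s$ appears for at most $L+2$ values of $n$.

Every block has length at least $2^n/N$. So almost surely, for all large $n$,
$$\sum_{s\le2^{n+L}}(1-y_s)\ge cL2^{n-2}.$$
Consequently $1-v_t\ge cL2^{-L-3}$ throughout $[2^{n+L},2^{n+L+1}]$. ∎

### 4.2. Slow Schedules.

The second example is a square crossed by two horizontal walls, with $k+1$ doors placed alternately in the lower and upper wall. Whenever the opponent drags the average quickly from one wall to the other, $\mathcal X$ has no time to move left and must take a door further to the right. A long enough pause away from the walls lets $\mathcal X$ return to the first door.

**Definition 4.2.** Fix $k\ge1$, and set $\eta:=4^{-k-3}$ and $a_i:=\eta4^{i-k}$. Let $m_i:=1/3$ for even $i$ and $m_i:=2/3$ for odd $i$. Define
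$$D_k:=\Big\{(u,v)\in[0,1]^2:|v-\tfrac13|\ge\eta,\ |v-\tfrac23|\ge\eta\Big\}\ \cup\ \bigcup_{i=0}^k\{a_i\}\times[m_i-\eta,m_i+\eta].$$
Call $i\in\{0,\dots,k\}$ a *door* of the *wall* $m_i$.

**Lemma 4.3.** *Set $\epsilon:=a_0/40$. Suppose the times $2/\eta\le s_0<\dots<s_k$ satisfy*
$$|v_{s_j}-m_{j+1}|\le1/s_j\quad(0\le j\le k),\qquad s_{j+1}\le7s_j/2\quad(0\le j<k).$$
*Then $\phi_{s_j}\notin(D_k)_\epsilon$ for some $j$. In particular, $D_k$ is avoidable.*

*Proof.* Suppose not. Since $\epsilon+1/s_j<\eta$, each $u_{s_j}$ is within $\epsilon$ of $a_{i_j}$ for some door $i_j\equiv j+1\pmod2$. The actions $x_t$ are nonnegative, so $u_{s_{j+1}}\ge\frac27u_{s_j}$. Hence
$$a_{i_{j+1}}\ge\tfrac27a_{i_j}-\tfrac97\epsilon>\tfrac14a_{i_j}.$$
Together with parity this gives $i_{j+1}\ge i_j+1$. As $i_0\ge1$, it follows that $i_k\ge k+1$, and there is no such door.

For avoidability, the following estimate will be used again later. Suppose $s\ge28$ and $v_s\le2/3+1/s$, and that the opponent's actions in rounds $(25s/24,s']$ lie in $[0,1/6]$, where $s'\ge s$. Then $s'(v_{s'}-1/6)\le s/2+1+s/24$, whence
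$$v_{s'}>1/3\quad\Longrightarrow\quad s'+1\le7s/2. \tag{4}$$
The same holds with the square reflected vertically. Now let the opponent alternate forever between playing $1$ until $v_t\ge2/3$ and playing $0$ until $v_t\le1/3$. By (4), the turning times provide arbitrarily late sequences $s_0,\dots,s_k$ as above. ∎

The *zone* of a wall $m$ is the interval $[m-3\eta,m+3\eta]$. Define a strategy $\mathfrak g^\circ$ for $\mathcal X$, starting with $x_1:=0$. If $v_t$ lies in the zone of a wall having a door $i$ with $a_i\ge u_t$, *select* the least such door and play
$$x_{t+1}:=\min\{1,(t+1)a_i-tu_t\}.$$
Otherwise play $x_{t+1}:=0$. When door $i$ is selected, $u_t\le u_{t+1}\le a_i$, so the same door remains selected until $v$ leaves the zone. In particular $u_t\le a_k$ always.

To describe what defeats $\mathfrak g^\circ$, divide the rounds into consecutive intervals, called *periods*, on each of which $y_t$ is constant. Set $R:=4^k/\eta$.

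- A period beginning in round $\sigma$ is *long* if it contains round $R\sigma$, and *short* otherwise.
- A period is *parked* if its action is within $4\eta$ of a wall.
- For $k\ge2$, a *chain* is a finite run of consecutive periods, each short or parked, of which at least $k-1$ are short.

Parked periods need separate treatment because an opponent resting on a wall pins $\mathcal X$ to its door indefinitely.

**Lemma 4.4.** *Suppose $\mathcal X$ plays $\mathfrak g^\circ$ and $\phi_t\notin D_k$ for infinitely many $t$. Then there are infinitely many periods. If moreover $k\ge2$ and infinitely many periods are unparked, then infinitely many periods begin a chain.*

*Proof.* Call a time $t$ a *failure* if $v_t$ lies in a zone but no door can be selected. Call it *clean* if $u_t\le a_0$. Clean times are not failures.

First, there are infinitely many failures. Suppose not, and take a large $t$ with $|v_t-m|<\eta$ for a wall $m$. From time $\lceil(1-2\eta)t\rceil$ to time $t$, the height lies in the zone of $m$, and one door $i$ is selected throughout. If $u_t<a_i$, then $\mathcal X$ played $1$ in all the intervening rounds, giving $u_t\ge2\eta-1/t\ge a_i$, which is absurd. So $u_t=a_i$. Thus $\phi_t\in D_k$ for all large $t$, contrary to assumption.

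Second, there are infinitely many periods. Otherwise $v_t$ is eventually monotone, so it eventually stays in one zone or stays outside both. Within one zone, consecutive failures drive $u_t$ toward zero until a door is selected, and that door then stays selected. Either way there would be finitely many failures.

Third, suppose $t$ is clean and $t'>t$ is a failure. List the times in $[t,t']$ at which the height lies in a zone, and split the list into maximal runs belonging to the same wall. The wall of the first run has a door $i\in\{0,1\}$, and $u\le a_i$ holds from time $t$ through the first time of the second run. Inductively, for $j\le k$, the wall of run $j$ has the door $i+j-1$, and $u\le a_{i+j-1}$ holds through the first time of run $j+1$. So the first $k$ runs contain no failure, and there are at least $k+1$ runs.

Call a round $s$ a *passage* if $v_{s-1}<1/2\le v_s$ or $v_{s-1}>1/2\ge v_s$. The runs provide $k$ passages in $(t,t']$ with alternating directions. An upward passage has $y_s>1/2$ and a downward one has $y_s<1/2$, so these passages lie in distinct periods.

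Fourth, long periods produce clean times. In a period beginning at $\sigma$ with action $y$, the quantity $t(v_t-y)$ is constant and $|v_t-y|\le\sigma/t$.

(a) If the period is long and unparked, the height is outside both zones from time $\sigma/\eta$ onward. Then $\mathcal X$ plays $0$, and all times of the period from $R\sigma=4^k\sigma/\eta$ onward are clean.

(b) If the period is long and contains a passage $s\ge100$, it contains a clean time no earlier than $s$. By (a), it suffices to treat a period parked at a wall $m$. Then $|v_s-y|\ge1/6-4\eta-1/s\ge1/8$, so $s\le8\sigma$ and the period contains $4^ks$. For $s\le t\le4^ks$, the height lies between $v_s$ and $y$, and $|v_t-y|\ge4^{-k}/8=8\eta$. It is therefore outside both zones, and time $4^ks$ is clean.

Finally, assume $k\ge2$ and that infinitely many periods are unparked. If only finitely many of these are long, every late period begins a chain. Otherwise, by (a), clean times are unbounded. Take a late failure $t'$, and let $t\ge100$ be the last clean time before it. The periods containing the first $k-1$ of the passages found above end before $t'$, so by (b) they are short. By (a), every period between them is short or parked. This is a chain beginning after $t/R$, and $t$ can be taken arbitrarily large. ∎

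For the blind strategy, let a period begin at round $1$ and at each redraw. A period begins near time $t$ at rate $p_t$, and is short with probability $O(q_t)$. This suggests that chains begin at rate $O(p_tq_t^{k-1})$. The next lemma draws the corresponding conclusion; its proof, in Appendix A.2, allows for the change in $q$ during long parked periods.

**Lemma 4.5.** *Let $k\ge2$, let $\nu$ be spanning, and suppose $\sum_tq_t^k/t<\infty$. Almost surely, only finitely many periods begin a chain.*

**Proposition 4.6.** *Let $k\ge1$, let $\nu$ be spanning, and suppose $\sum_tq_t^k/t<\infty$. When $\mathfrak g^\circ$ is played against $\mathfrak h(p,\nu)$, almost surely $\phi_t\in D_k$ for all large $t$.*

*Proof.* If $k=1$, then $\sum_tp_t<\infty$, so almost surely there are finitely many periods, and Lemma 4.4 applies. Let $k\ge2$. Since $\nu$ has full support, almost surely infinitely many periods are unparked whenever there are infinitely many periods. Now combine Lemmas 4.4 and 4.5. ∎

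**Remark 4.7.** Lemma 4.4 also constrains opponents that are not blind. An opponent using only the pure actions $0$ and $1$ never parks. To avoid $D_k$, it must therefore change action at least $k$ times in a window $[t,R^{k-1}t]$, for infinitely many $t$, when facing $\mathfrak g^\circ$. This holds whatever the opponent knows or observes.

### 4.3. Universal Schedules.

The two examples match the sufficient condition.

**Theorem 4.8.** *A schedule is universal if and only if it satisfies $(\star)$. If it does not, then for every spanning law in the square game there are an avoidable target $S$, which is a finite union of rectangles and segments, and a strategy for $\mathcal X$ under which almost surely $\phi_t\in S$ for all large $t$.*

*Proof.* Sufficiency is Theorem 3.4. If $(\star)$ fails, Lemma 2.4 leaves two cases. One is covered by Proposition 4.1, and the other by Lemma 4.3 and Proposition 4.6. ∎

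## 5. The Depth of a Target.

Call a schedule *cooling* if $q_t$ is nonincreasing and tends to zero. This section shows that, among cooling schedules, every avoidable target obeys a series test with an integer exponent.

### 5.1. Finite Models.

Consider a controlled chain with finitely many states, some of them marked *lost*, and a finite nonempty set of moves at each state. The transition probabilities are affine functions of a parameter $\lambda\in[0,1]$, and step $n$ uses the value $\lambda_n$. A *control* chooses the moves, adapted to any filtration under which the transitions have the prescribed conditional laws. The use of rational functions in the next proof follows Blackwell [2].

**Lemma 5.1.** *There is $j\in\{0,1,\dots,\infty\}$ such that the following holds for every sequence $\lambda_n\in(0,1)$ with $\lambda_n\to0$ and $\sum_n|\lambda_{n+1}-\lambda_n|<\infty$.*

1. *If $j<\infty$ and $\sum_n\lambda_n^j=\infty$, every control almost surely visits lost states infinitely often.*
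2. *Otherwise, from some state and any sufficiently late starting step, some stationary control has positive probability of never visiting a lost state.*

*Proof.* The supports of the transitions are the same for all $\lambda\in(0,1)$. If some choice of moves never leaves some nonempty set of states that are not lost, take $j:=\infty$. If all states are lost, take $j:=0$.

In the remaining case, every stationary control reaches a lost state almost surely. Its expected hitting time from each state is a rational function of $\lambda$. There are finitely many stationary controls, so one of them maximizes the sum of these hitting times for all small $\lambda$. Denote its hitting times by $T_\lambda(\xi)$. At every state that is not lost,
$$T_\lambda(\xi)=1+\max_{\text{moves}}\mathsf E_\lambda\, T_\lambda(\xi'),$$
where $\xi'$ is the next state. Indeed, adopting a strictly better move would increase the sum.

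Let $j\ge0$ be the largest order of a pole of any $T_\lambda(\xi)$ at zero, and set $W_\lambda:=\lambda^jT_\lambda$. Near zero, $W_\lambda$ is bounded and Lipschitz in $\lambda$, say with constant $C$. Moreover $W^*:=\max_\xi W_0(\xi)>0$.

Start at a late step $n_0$, let $\tau$ be the first subsequent visit to a lost state (possibly $n_0$ itself), and set $Z_n:=W_{\lambda_n}(\xi_n)\mathbf 1\{\tau>n\}$. Under any control,
$$\mathsf EZ_{n+1}\le\mathsf EZ_n-\lambda_n^j\,\mathsf P(\tau>n)+C|\lambda_{n+1}-\lambda_n|.$$
Summing gives $\sum_n\lambda_n^j\mathsf P(\tau>n)<\infty$. In case 1 this forces $\tau<\infty$ almost surely, for every late $n_0$.

In case 2, use the maximizing control, starting from a state attaining $W^*$. Then
$$\mathsf EZ_{n+1}\ge\mathsf EZ_n-\lambda_n^j-C|\lambda_{n+1}-\lambda_n|.$$
For late $n_0$, it follows that $W^*\,\mathsf P(\tau=\infty)\ge\liminf_n\mathsf EZ_n\ge W^*/2$. ∎

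The game against a rarely switching opponent stays close to such a chain.

**Lemma 5.2.** *Fix a game, a spanning law, a target $S$, an integer $K\ge2$ and $\epsilon>0$. There is $j(\epsilon)\in\{0,1,\dots,\infty\}$ such that the following holds for every cooling schedule with $\sum_tq_t^K/t<\infty$.*

1. *If $j(\epsilon)<\infty$ and $\sum_tq_t^{j(\epsilon)}/t=\infty$, then under every strategy, almost surely $\phi_t\notin S_\epsilon$ infinitely often.*
2. *Otherwise, under some strategy, with positive probability $\phi_t\in S_{3\epsilon}$ for all large $t$.*

*Proof.* Choose $\delta,\theta\in(0,1)$ with $3\delta+2\gamma(K+1)\theta<\epsilon$. Up to a $\nu$-null set, partition $\mathcal Y$ into finitely many classes $c$ of positive measure, each having a compact convex $F^c\subseteq\mathbb B$ with $\Delta(F_y,F^c)\le\delta$ for $y\in c$. Let $\Gamma\subseteq\mathbb B$ be finite and $\theta\delta$-dense.

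The states of the model are the pairs $(z,c)$ with $z\in\Gamma$, and a state is lost if $z\notin S_{2\epsilon}$. A move chooses the next point $z'\in\Gamma$ within $\theta\delta$ of $(1-\theta)z+\theta b$, for some $b\in F^c$. The class is then redrawn according to $\nu$ with probability $\lambda$, and is otherwise kept. Let $j(\epsilon)$ be given by Lemma 5.1. It does not depend on the schedule.

For large $n$, set $t_n:=\lceil(1-\theta)^{-n}\rceil$, and call $(t_n,t_{n+1}]$ block $n$. Let $c_n$ be the class of $y_{t_n}$, and let $I_n$ indicate a redraw in block $n$. Given $\mathcal F_{t_n}$, the class $c_{n+1}$ has the law prescribed by the model, with
$$\lambda_n:=\mathsf P(I_n=1)=1-\exp\big(-\theta'\bar q_n(1+O(1/t_n))\big).$$
Here $\theta':=-\ln(1-\theta)$, and $\bar q_n$ is the average of $q_s$ over block $n$ with weights $1/s$. The sequence $\bar q_n$ decreases to zero, so $(\lambda_n)$ satisfies the hypotheses of Lemma 5.1. Also, for every integer $j\ge0$, the series $\sum_n\lambda_n^j$ and $\sum_tq_t^j/t$ converge or diverge together.

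In particular $\sum_n\lambda_n^K<\infty$. By independence and Borel–Cantelli, almost surely, for every $L$, all late runs of $L$ consecutive blocks have fewer than $K$ indices with $I_n=1$. Hence
$$\limsup_n\sum_{i\le n}\theta(1-\theta)^{n-i}I_i\le K\theta\quad\text{almost surely}. \tag{5}$$

Let $\bar f_n$ be the average payoff in block $n$. Say that a model path $(z_n,c_n)$ *follows* the play if its moves use points $b_n\in F^{c_n}$ with $\|\bar f_n-b_n\|\le2\delta$ for all large $n$ with $I_n=0$. For such a path,
$$\|\phi_{t_{n+1}}-z_{n+1}\|\le(1-\theta)\|\phi_{t_n}-z_n\|+\theta(3\delta+2\gamma I_n)+o(1).$$
Within a block the average moves by at most $2\gamma\theta+o(1)$. By (5) and the choice of constants, almost surely, for all large $n$,
$$\|\phi_t-z_n\|\le\epsilon\qquad(t_n\le t\le t_{n+1}). \tag{6}$$

For case 1, fix a strategy. Consider the average payoff it would receive in block $n$ if no redraw occurred there. This vector is $\mathcal F_{t_n}$-measurable and lies within $\delta$ of $F^{c_n}$. Let $b_n$ be its projection onto $F^{c_n}$, and obtain $z_{n+1}$ by rounding $(1-\theta)z_n+\theta b_n$ to $\Gamma$. This is an adapted control whose path follows the play. It visits lost states infinitely often, and (6) gives the claim.

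For case 2, the class of the starting state from Lemma 5.1 occurs at a given late step with positive probability, since each $y_t$ has law $\nu$. When it does, $\mathcal X$ starts the model in that state and runs the stationary control. At time $t_n$, the control provides a point $b_n$ within $\delta$ of $F_y$, where $y=y_{t_n}$.

By Carathéodory's theorem and rounding of weights, every point of $\operatorname{conv}f(\mathcal X,y)$ is within $2\gamma(d+1)/\ell$ of an average of $\ell$ points of $f(\mathcal X,y)$. So, for large $n$, $\mathcal X$ can choose its actions for the block to obtain $\|\bar f_n-b_n\|<2\delta$ if no redraw occurs. (In the compact metric setting, choosing from a countable dense subset of $\mathcal X$ makes this measurable.) The model path then follows the play. With positive probability it is never lost, and (6) gives the claim. ∎

### 5.2. Integer Thresholds.

**Theorem 5.3.** *Let a game, a spanning law $\nu$ and an avoidable target $S$ be given. There is a unique integer $\kappa\ge0$, the depth of $S$ under $\nu$, such that for every cooling schedule,*
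$$\mathfrak h(p,\nu)\text{ avoids }S\quad\iff\quad\sum_t\frac{q_t^\kappa}{t}=\infty .$$

*Proof.* Take $K$ from Proposition 3.3 and $j(\epsilon)$ from Lemma 5.2, and set
$$\kappa:=\min\Big\{K,\ \min_{\epsilon>0}j(\epsilon)\Big\}.$$

If $\sum_tq_t^K/t=\infty$, the series for $\kappa$ also diverges, and $S$ is avoided by Proposition 3.3, Lemma 2.4 and Lévy's lemma.

Suppose instead that $\sum_tq_t^K/t<\infty$. If the series for $\kappa$ diverges, then $\kappa=j(\epsilon)$ for some $\epsilon$, and case 1 of Lemma 5.2 gives avoidance. If it converges, then case 2 applies for every $\epsilon$, and $S$ is not avoided.

The schedules $q_t=(1+\ln t)^{-\alpha}$ give uniqueness. ∎

For these last schedules, $S$ is avoided exactly when $\alpha\kappa\le1$. So a finite critical exponent must be one of $1,\frac12,\frac13,\dots$, and the critical schedule itself succeeds. All of these values occur.

**Theorem 5.4.** *In the square game, for every $k\ge1$ and every spanning law, $D_k$ has depth $k$.*

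*Proof.* By Proposition 4.6, it remains to show that a cooling schedule with $\sum_tq_t^k/t=\infty$ avoids $D_k$.

Set $L:=45\cdot4^k$, take $t$ large, and suppose $y_t\ge5/6$. Let $s_0$ be the first round after $8t$ in which $v$ passes from above $2/3$ to at most $2/3$. Let $s_1,s_2,\dots$ be the successive later times at which, alternately, $v\le1/3$ and $v\ge2/3$. These are stopping times, and when finite they satisfy $|v_{s_j}-m_{j+1}|\le1/s_j$. Below, $c>0$ is a constant independent of $t$.

Since $q_t$ decreases to zero, with conditional probability at least $cq_{Lt}$ there is exactly one redraw in $(t,45t]$, it occurs in $(8t,9t]$, and it lands in $[0,1/6]$. On this event $v\ge35/48>2/3$ from time $8t$ until the redraw. Afterward $s(v_s-1/6)\le15t/2$ up to time $45t$. Thus $s_1\le45t$, and (4) gives $s_1\le7s_0/2$.

Next let $1\le j<k$, and condition on the history at $s_j\le45\cdot4^{j-1}t$. With probability at least $cq_{Lt}$ there is exactly one redraw in $(s_j,4s_j]$, it occurs by round $25s_j/24$, and it lands in $[5/6,1]$ for odd $j$ or in $[0,1/6]$ for even $j$. By (4) or its reflection, this implies $s_{j+1}\le7s_j/2$. That inequality is determined by the history at $s_{j+1}$, so the bounds on its probability can be multiplied over $j$.

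With $\epsilon$ from Lemma 4.3, it follows that
$$\mathsf P\big(\phi_s\notin(D_k)_\epsilon\text{ for some }s\in[t,Lt]\ \big|\ \mathcal F_t\big)\ge c^kq_{Lt}^k\,\mathbf 1\{y_t\ge5/6\}.$$
By Lévy's lemma, it suffices to show that $\sum_nq_{L^{n+1}}^k\mathbf 1\{y_{L^n}\ge5/6\}=\infty$ almost surely.

Without the indicators this series diverges. Also $\sum_tp_t=\infty$, so almost surely every period is finite. Condition on the redraw times and group the terms by period. The series becomes $\sum_i\omega_i\chi_i$, where the weights $\omega_i\ge0$ are fixed with infinite sum, and the $\chi_i$ are independent Bernoulli variables of mean $\nu([5/6,1])>0$. Such a series diverges almost surely, by the three-series theorem. ∎

**Remark 5.5.** Depth above one requires nonconvexity. If a convex target met every $F_y$, its intersection with $\mathbb B$ would have no exit. So by Lemma 3.1, an avoidable convex $S$ misses some $F_y$. Under a cooling schedule with $\sum_tp_t=\infty$, almost surely infinitely many periods use an action $y'$ with $F_{y'}$ close to $F_y$ and last for any prescribed multiple of their starting time. These periods take the average a fixed distance from $S$, so $\kappa\le1$.

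## Appendix A. Facts about Schedules.

### A.1. Proof of Lemma 2.4.

If $p_t\not\to0$, then $q_t$ grows linearly and $(\star)$ fails. For the rest, write $J_n:=[K^n,K^{n+1}]$, and note that $\sum_{s\in J_n}1/s\le K$. At least one of three cases applies.

*Suppose $q_t\le M$ for all $t$.* For $s\in J_n$ and $s'\in J_{n+1}$, (1) gives $r_s\ge e^{-M}K^{-2}q_{s'}$. So $\sum_nw_K(K^n)$ diverges whenever $\sum_tq_t^K/t$ does, and in particular under $(\star)$.

If $q_t\ge c>0$ for infinitely many $t$, then $c/2\le q\le M$ on the corresponding intervals $[t/2,t]$, and $(\star)$ holds. Thus failure of $(\star)$ forces $q_t\to0$ and $\sum_tq_t^k/t<\infty$ for some $k$.

*Suppose $q_t\ge c>0$ for all $t$.* For $s\in J_n$ and $s'\in J_{n-1}$, (1) gives $r_s\ge ce^{-K^2q_{s'}}\ge c\,r_{s'}^{2K^2}$. So $(\star)$ with $k=2K^3$ gives $\sum_nw_K(K^n)=\infty$.

If $q_t\le M$ for infinitely many $t$, then $c\le q\le2M$ on the corresponding intervals $[t,2t]$, and $(\star)$ holds. Thus failure of $(\star)$ forces $q_t\to\infty$ and $\sum_te^{-kq_t}/t<\infty$ for some $k$.

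*Suppose $\liminf q_t=0$ and $\limsup q_t=\infty$.* There are arbitrarily late $t<t'$ with $q_t\le1$, $q_{t'}\ge K^3$, and $1<q_s<K^3$ for $t<s<t'$. By (1), $t'\ge K^3t$, so $(t,t')$ contains some $J_n$. Hence $r_s\ge e^{-K^3}$ throughout infinitely many $J_n$. Both $(\star)$ and $\sum_nw_K(K^n)=\infty$ follow. ∎

### A.2. Proof of Lemma 4.5.

By (1), the hypothesis implies $q_t\to0$. Restrict all times to $t\ge t_0$, where $Rq_t\le1/2$. Let $L^a$ denote the Lebesgue space on these times for the measure giving mass $p_t$ to $t$. With $M:=k-1$, the hypothesis says $q\in L^M$.

For $g\ge0$, define
$$Pg(t):=\sum_{s>t}p_s\prod_{t<i<s}(1-p_i)\,g(s).$$
This is the expected value of $g$ at the next redraw, counted as zero if there is none. The coefficients sum to at most one. Also $\sum_{t<s}p_t\prod_{t<i<s}(1-p_i)\le1$ for each $s$, so $P$ is a contraction on $L^1$. By Jensen's inequality it is a contraction on $L^a$ for every $a\ge1$.

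Call $g$ *tame* if, for some constant $C$, $g(s)\le Cg(t)$ whenever $t\le s\le Rt$. By (1), $q$ is tame, and products of tame functions are tame. Every function of the form $Pg$ is tame with constant $2$, because
$$Pg(t)\ge\prod_{t<i\le s}(1-p_i)\,Pg(s)\ge(1-Rq_t)\,Pg(s).$$

Given that a period begins at $t$, let $G_j(t)$ be the probability that, starting with this period, $j$ short periods occur before any long unparked one. Set $G_0:=1$, and let $\pi<1$ be the probability that a draw from $\nu$ is parked. For $j\ge1$ the first period must be short, or else long and parked. Its action is independent of its length, so
$$G_j(t)\le\sum_{t<s\le Rt}p_sG_{j-1}(s)+\pi\,PG_j(t). \tag{7}$$

It will be shown by induction that, for $0\le j\le M$, $G_j$ is bounded by a tame function $g_j\in L^{M/j}$. Start with $g_0:=1\in L^\infty$. Given $g_{j-1}$, the sum in (7) is at most $h(t):=C'q_t\,g_{j-1}(t)$ for a constant $C'$. The function $h$ is tame, and it lies in $L^{M/j}$ by Hölder's inequality. Iterating (7) and using $G_j\le1$ gives
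$$G_j\le g_j:=\sum_{n\ge0}\pi^nP^nh .$$
This function is tame. It lies in $L^{M/j}$ because $M/j\ge1$ and $P$ is a contraction.

At $j=M$ this gives $\sum_tp_tG_M(t)<\infty$. The sum is the expected number of periods from $t_0$ onward that begin a chain. ∎
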